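# The Cost of Uncoordinated Block Selection in Distributed Big-Data Optimization over Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies block-wise push-sum and Block-SONATA over a fixed digraph, when each agent chooses on its own which block to broadcast. On general digraphs, the available bounds on their convergence time are exponential in the number of agents. We characterize the worst-case consensus time for every weighted digraph. Up to a factor polynomial in the size and imbalance of the network, and a constant-factor change of the selection window, it is the reciprocal of the least probability with which the random walk defined by the weights misses a *periodic timetable*. Travelling waves are therefore the only way in which lack of coordination can cause superpolynomial delay. We deduce polynomial bounds for arbitrary nonreversible weights on all networks whose cycles are generated by short ones, grids included. On bidirectional networks the worst-case slowdown is exponential in the sector constant of the weights. Rings show that both exponents have the right order. The bounds carry over to Block-SONATA on nonconvex composite problems.

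## I. Introduction

When a decision variable is very large, agents cannot afford to exchange all of it at each round. Notarnicola, Sun, Scutari and Notarstefano [1] addressed this difficulty with Block-SONATA, in which each agent optimizes and broadcasts one block per round. The agents need not agree on the block: each has only to select every block within a bounded time window. The method converges asymptotically on every strongly connected digraph. It can save communication, however, only if this freedom does not cost too many rounds. We ask on which networks that is the case. Earlier work falls into two groups: (i) block-wise and asynchronous distributed optimization, and (ii) convergence times of consensus under changing weights.

The analysis of Block-SONATA in [1], [2] treats each block as a push-sum process over a general time-varying digraph. It thus inherits from [3] constants that are exponential in the number of agents. Constants of the same type appear for SONATA on time-varying digraphs [4] and for asynchronous methods [5], [6]. When all agents broadcast together over a fixed digraph, the complexity is polynomial in the spectral gap and the imbalance of the weights [7].

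Geometric convergence of asynchronous agreement goes back to [8]. Polynomial bounds are known when the matrices share an invariant distribution [9], satisfy a stability hypothesis [10], or come from monotone conductances [11]. The matrices induced by block selection have none of these guarantees. The meeting-time bound of [12] tolerates an adversarial scheduler, but relies on reversibility. Rates under random message passing are studied in [13]. The exponential examples of [14], [15] rewire the network over time.

Here the digraph and the weights are fixed, and only the timing is free. Our contributions are the following.

- We bound the worst-case consensus time from both sides by a static quantity (Theorem III.2), and transfer the bounds to Block-SONATA (Theorem III.5).
- We replace the number of agents in the exponent by the length of the cycles needed to generate all cycles of the digraph (Theorem IV.1). This length is at most four on a grid of any size.
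- For bidirectional links, we replace it by the sector constant, which measures nonreversibility (Theorem IV.2).
- We show that exponential time does occur on a ring with doubly stochastic weights and two blocks (Proposition IV.3).

The main proof rests on a conservation law for the oscillations of a slowly mixing signal. We count oscillations with the play operator [16], which underlies truncated variation [17]. The principle that diffusion creates no oscillations is classical in one space dimension [18]; we use it in the time variable, on an arbitrary digraph. Our timetables are a probabilistic relative of periodic event schedules [19].

Section II describes the set-up. Section III proves the characterization and its consequence for optimization. Section IV applies it to concrete networks.

## II. Uncoordinated Block Selection: Set-up and Preliminaries

### A. Network and Selection Rule

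There are $N\ge2$ agents and $B$ blocks. At round $t$, agent $i$ broadcasts block $\ell_i^t$.

**Assumption II.1 (On the network).** The digraph $\mathcal G$ is strongly connected and has all self-loops. The matrix $\tilde A$ is column stochastic and matches $\mathcal G$. Its nonzero entries are at least $\theta$.

**Assumption II.2 (On the selection rule).** In any $T$ consecutive rounds, each agent selects each block at least once and at most $r\le T$ times.

With $r=T$ this is exactly the essentially cyclic rule of [1]. If each agent runs through the blocks in a new arbitrary order every $B$ rounds, one can take $T=2B-1$ and $r\le3$.

Let $P=\tilde A^\top$, let $\nu$ be its stationary distribution, and let $Y_0,Y_1,\dots$ be the Markov chain with matrix $P$. We write $\Pr_v$ and $\mathbb E_v$ when $Y_0=v$. Set
$$H=\Big\lceil \frac{N}{\theta\min_v\nu_v}\Big\rceil .$$
For doubly stochastic weights, $H=\lceil N^2/\theta\rceil$. All expected hitting times of $Y$ are at most $H$. Indeed, by Kac's formula an edge $(v,u)$ is crossed every $1/(\nu_vP_{vu})$ steps on average, which bounds the expected time from $v$ to $u$; one then sums along a path. Throughout, $C$ denotes an absolute constant.

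### B. Block-wise Push-Sum: A Quick Overview

Fix a block. Its *schedule* consists of the sets $\mathcal T_v$ of rounds at which agent $v$ broadcasts it. Column $v$ of the matrix $A^t$ used in [1] is column $v$ of $\tilde A$ if $t\in\mathcal T_v$, and the $v$-th unit vector otherwise.

Column $v$ of $A^{t:s}=A^{t-1}\cdots A^s$ is therefore the law of a walker $X_t$ with $X_s=v$, which takes a $P$-step whenever its current agent broadcasts. A step may be a self-loop. Define
$$F_v(t)=1+\min\{t'\in\mathcal T_v:t'\ge t\}.$$
For a path $\omega=(v_0,\dots,v_n)$ of $\mathcal G$, with repetitions allowed, put $F_\omega=F_{v_{n-1}}\circ\dots\circ F_{v_0}$. A walker that is at $v_0$ at time $t$ and follows $\omega$ completes it at time $F_\omega(t)$. This map is nondecreasing, and
$$t+n\le F_\omega(t)\le t+nT. \tag{1}$$

The *consensus time* $\tau_{T,r}$ is the least $n$ such that any two columns of $A^{s+n:s}$ are within total variation distance $1/2$, for all $s$ and all schedules obeying Assumption II.2. We write $\tau_T=\tau_{T,T}$.

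Every entry of $A^{s+NT:s}$ is at least $\theta^{NT}$. Hence $\tau=\tau_{T,r}$ is finite, and the push-sum weights $\phi^t=A^{t:0}\mathbf 1$ satisfy $\phi_i^t\ge\theta^{NT}$. The vector $\phi^t/N$ is a convex combination of the columns of $A^{t:s}$. Submultiplicativity of total variation then gives, for every $v$,
$$\sum_i\big|A^{t:s}_{iv}-\phi_i^t/N\big|\le 2\cdot2^{-\lfloor (t-s)/\tau\rfloor}. \tag{2}$$

## III. Worst-Case Convergence Time

### A. Block-wise Consensus and Timetables

A timetable gives each agent a time slot that repeats periodically. Integer labels on the edges say which repetition a walker should catch next. For labels $c$, we write $c(\omega)$ for their sum along $\omega$.

**Definition III.1.** Let $T\ge3$. A *$T$-timetable* consists of:

- a real period $\Pi\ge6T$;
- integers $c(v,u)$ on the edges, with $c(v,v)=0$;
- closed intervals $I_v\subset\mathbb R$ of length at most $\Pi/2-3T$, and points $p_v\in I_v$.

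A path $\omega=(v_0,\dots,v_n)$ is *on time* if
$$\big[p_{v_0}+2n,\ p_{v_0}+(T-1)n\big]\cap\big(I_{v_n}+\Pi\, c(\omega)\big)\ne\emptyset. \tag{3}$$
The *failure probability* of the timetable is
$$\max_v\ \Pr\nolimits_v\big(\text{some segment of }Y_0,\dots,Y_{2\lceil\Pi\rceil}\text{ is not on time}\big).$$
We denote by $\varepsilon_T$ its infimum over all $T$-timetables.

The number $\varepsilon_T$ involves only the time-homogeneous chain $P$. No schedule enters its definition.

**Theorem III.2.** *Under Assumption II.1, the following hold:*

*(i) $\displaystyle \tau_T\ge \frac1{12\,\varepsilon_T}$ for all $T\ge3$;*

*(ii) $\displaystyle \tau_{T,r}\le \frac{(HT)^C\,\theta^{-7r}}{\varepsilon_{2T+1}}$ for all $T\ge r\ge1$.*

Consider a family of networks with fixed $\theta$ and with $H$ polynomial in $N$. By the theorem, $\tau_T$ is polynomial for every fixed $T$ if and only if $1/\varepsilon_T$ is polynomial for every fixed $T$.

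### B. From a Timetable to a Slow Schedule

*Proof of Theorem III.2(i).* Take a timetable with failure probability $\varepsilon$, and let $m=\lceil\Pi\rceil$. For each agent $v$, partition the real line into the slots
$$[\min I_v-2T,\ \min I_v-2T+\Pi/2)+k\Pi/2,\qquad k\in\mathbb Z.$$
Call $p_v+k\Pi/2$ the *target* of slot $k$. Agent $v$ broadcasts at every multiple of $T$. It also broadcasts at every round from a target to the end of that target's slot.

Consider a walker with steps $Y_0,Y_1,\dots$, arrival times $t_n$, and departure rounds $f_n=t_{n+1}-1$. Fix $k_0$ and put
$$k_n=k_0+2c(Y_0,\dots,Y_n),\qquad q_n=p_{Y_n}+\tfrac{k_n\Pi}2,\qquad [a_n,b_n]=I_{Y_n}+\tfrac{k_n\Pi}2 .$$
Start the walker at $t_0=\lceil q_0\rceil$. We claim that, as long as all segments of at most $m$ steps are on time, $[t_n,f_n]$ lies in slot $k_n$ of $Y_n$. This holds for $n=0$, and we proceed by induction.

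*The walker is not late.* Let $i<n$ be the last index with $t_i<q_i+1$. Then $f_i<q_i+1$, and the subsequent departures are immediate. If $n-i\le m$, (3) gives $q_i+2(n-i)\le b_n$, so
$$t_n<q_i+1+(n-i)\le b_n+1-(n-i)\le b_n .$$
When $n-i=m$ this yields $t_n<q_n+1$. Hence $n-i$ never exceeds $m$.

*The walker is not early.* Now let $i<n$ be the last index with $f_i\ge q_i$. The rounds $f_{i+1},\dots,f_{n-1}$ are distinct multiples of $T$. If $n-i\le m$, (3) gives $a_n\le q_i+(T-1)(n-i)$, so
$$t_n>q_i+T(n-i)-2T\ge a_n+(n-i)-2T .$$
When $n-i=m$ this yields $f_n\ge q_n$. Again $n-i$ never exceeds $m$.

Thus $a_n-2T<t_n<b_n$, and $f_n\le\max\{t_n,\lceil q_n\rceil\}<b_n+1$. The claim follows.

Every segment of at most $m$ steps among the first $jm$ steps lies in one of $j$ fixed stretches of $2m$ steps. With probability at least $1-j\varepsilon$, the walker therefore occupies only slots of the parity of $k_0$ for $jm$ rounds.

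Start two walkers at the same agent in consecutive slots, at nonnegative times. Their starting times differ by at most $m$. After $jm$ rounds from the earlier start, their laws are at total variation distance at least $1-2j\varepsilon$. By convexity of this distance, $\tau_T>(j-1)m$ whenever $1\le j<1/(4\varepsilon)$. Hence $\tau_T\ge\max\{1,1/(4\varepsilon)-2\}\ge1/(12\varepsilon)$. ∎

### C. From a Slow Schedule to a Timetable

A slow schedule may be aperiodic and irregular. We show that it nevertheless produces a timetable. Theorem III.2(ii) follows from the case $j=7$ of the next statement.

**Proposition III.3.** *Let $7\le j\le10N$ be an integer. Let $\varepsilon$ be the infimum of the failure probabilities of $(2T+1)$-timetables with period at least $2jT$. Then*
$$\tau_{T,r}\le (HT)^C\theta^{-jr}/\varepsilon .$$

*Proof.* We use the following integers, all polynomial in $HT$:
$$\lambda=6HT,\quad m=60HT,\quad L=2mT,\quad K=10\lambda L^2,\quad W=20\lambda K .$$
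Put $E=\tau_{T,r}-1$ and $Z=\lfloor (E-mT)/W\rfloor$. Since $\varepsilon\le1$, we may assume $Z\ge40$.

After a shift of time, there are a schedule and a set $S$ of agents for which
$$h_v(t)=\Pr(X_E\in S\mid X_t=v),\qquad 0\le t\le E,$$
satisfies $\max_vh_v(0)-\min_vh_v(0)>1/2$. The function $\max_vh_v(t)$ is nondecreasing, and $\min_vh_v(t)$ is nonincreasing. By the Markov property,
$$h_v(t)=\mathbb E_v\,h_{Y_n}\big(F_{(Y_0,\dots,Y_n)}(t)\big)\qquad\text{if }t+nT\le E. \tag{4}$$

**Step 1: Counting oscillations.** Fix $a\in(0,1/8)$, to be chosen later. Set $\psi_v(0)=h_v(0)$, and let $\psi_v(t)$ be the projection of $\psi_v(t-1)$ onto $[h_v(t)-a,h_v(t)+a]$. This is the play operator. Note that $\psi_v\in[0,1]$.

Split the times at which $\psi_v$ changes into maximal *runs* of changes in one direction. Number the runs consecutively, so that increasing runs have even numbers. Let $b_k(v)$ and $s_k(v)$ be the first and last times of run $k$. At each time $t$ of run $k$,
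$$h_v(t)-\psi_v(t)=(-1)^ka. \tag{5}$$
Call $[b_k(v),b_{k+1}(v))$ *cell* $k$ of $v$, and write $\kappa_v(t)=k$ on it.

**Step 2: A conservation law.** Let $\omega$ be a path from $v$ to $u$ with $n\le m$ steps. For each run with $s_k(v)\le E-mT$, put $t_k=F_\omega(s_k(v))$. These times are nondecreasing in $k$. Writing $\operatorname{TV}$ for total variation in time, define
$$\alpha_k=a-(-1)^k\big(h_u(t_k)-\psi_u(t_k)\big)\ge0,$$
$$\beta_k=\operatorname{TV}(\psi_u;[t_{k-1},t_k])-(-1)^k\big(\psi_u(t_k)-\psi_u(t_{k-1})\big)\ge0 .$$
For every such run except the first, the *defect* is $\rho_k(\omega)=\alpha_{k-1}+\alpha_k+\beta_k\ge0$. Expanding,
$$\rho_k(\omega)=\operatorname{TV}(\psi_u;[t_{k-1},t_k])+2a-(-1)^k\big(h_u(t_k)-h_u(t_{k-1})\big).$$

Take $\omega=(Y_0,\dots,Y_n)$ with $Y_0=v$. By (4) and (5), the last two terms together have expectation
$$2a-(-1)^k\big(h_v(s_k)-h_v(s_{k-1})\big)=-\operatorname{TV}(\psi_v;[s_{k-1},s_k]).$$
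The intervals $[s_{k-1},s_k]$ under consideration miss only two monotone stretches of $\psi_v$ and the last $mT$ rounds. Summing over $k$ therefore gives
$$\mathbb E_v\sum_k\rho_k\le\mathbb E_v\operatorname{TV}(\psi_{Y_n};[0,E])-\operatorname{TV}(\psi_v;[0,E])+mT+2 .$$
The two variations cancel when $v$ is averaged with respect to $\nu$. Since $\nu_v\ge1/H$,
$$\sum_v\sum_{n=1}^m\mathbb E_v\sum_k\rho_k(Y_0,\dots,Y_n)\le Hm(mT+2). \tag{6}$$
The right side does not depend on $E$.

**Step 3: A quiet window.** Choose $a$ uniformly in $(0,1/8)$. Independently, choose $J$ uniformly among the windows $[iW,(i+1)W]$, $0\le i<Z$. Let $J'$ be the middle half of $J$, and set
$$\xi=\frac1{32H(W+1)^2},\qquad \eta=\frac{4Hm(mT+2)}{Z\xi}.$$
Each of the following properties fails with probability at most $1/4$.

(a) The range $\max_vh_v-\min_vh_v$ grows by at most $1/20$ over $J$.

(b) For all $u$ and all $t,t'\in J$, we have $|h_u(t)-h_u(t')-2a|\ge\xi$.

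(c) The terms of (6) with $s_k(v)\in J'$ sum to at most $\xi\eta$.

Indeed, at most ten windows violate (a), a union bound gives (b), and Markov's inequality gives (c). Fix $a$ and $J$ with all three properties.

We have $\eta\le(HT)^{O(1)}/\tau_{T,r}$ and $1/\theta\le H$. It therefore suffices to build a timetable with failure probability at most
$$\eta'=m^2(m+1)\theta^{-jr-1}\eta,$$
and we may assume $\eta'<1/2$.

We next show that cells are short. Let $[t,t+2HT]\subset J$, and start a walker at time $t$ from a maximizer of $h_\cdot(t)$. It visits any given $v$ during this interval with probability at least $1/2$. Apply optional stopping to the martingale $h_{X_t}(t)$ and use (a). It follows that $h_v$ reaches at least $\max_uh_u(0)-1/20$ in the interval. In the same way, it falls to at most $\min_uh_u(0)+1/20$.

These two levels differ by more than $2a$. In any interval of length $\lambda$ within $J$, the function $h_v$ is successively high, low and high, so a new run starts. Hence cells within $J$ have length at most $\lambda$. Every time used below lies in $J$, at distance more than $\lambda$ from its ends.

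Let $t_*$ be the midpoint of $J$. Shift each agent's numbering by an even integer so that $\kappa_v(t_*)\in\{0,1\}$.

**Step 4: Integer labels.** Suppose $s_k(v)\in J'$ and $\rho_k(\omega)<\xi$. We claim that
$$\kappa_u(t_k)\equiv k\pmod 2,\qquad \kappa_u(t_k)=\kappa_u(t_{k-1})+1. \tag{7}$$

Suppose the parity were wrong, and let $t'\le t_k$ be the last change of $\psi_u$. By (5),
$$\alpha_k=2a-(-1)^k\big(h_u(t_k)-h_u(t')\big).$$
This is nonnegative, hence at least $\xi$ by (b), a contradiction. The same argument applies to $t_{k-1}$, so $\kappa_u(t_k)-\kappa_u(t_{k-1})$ is odd and positive.

If this difference were at least three, $(t_{k-1},t_k]$ would contain a whole run $i$ of $u$ with parity opposite to $k$. Its variation is $|h_u(s_i(u))-h_u(s_{i-1}(u))|-2a$, which is at least $\xi$ by (b). Then $\beta_k\ge2\xi$, again a contradiction. This proves (7).

Call a path from $v$ with at most $m$ steps *regular* if it and all its prefixes have $\rho_k<\xi$ whenever $s_k(v)\in J'$. By (7), each regular path has an integer $n_\omega$ with
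$$\kappa_u\big(F_\omega(s_k(v))\big)=k+2n_\omega\qquad\text{whenever }s_k(v)\in J'. \tag{8}$$
Taking $k=0$ shows that $|2n_\omega|\le 1+2\lambda+mT\le L$.

Define $c(v,u)=n_{(v,u)}$ on regular edges, and $c(v,u)=0$ on the others. The function $h_v$ changes at most once between $t$ and $F_v(t)$, so $\kappa_v$ grows by at most one there. Thus (8) forces $c(v,v)=0$.

Call a path *good* if it is regular and each of its edges is regular. Prefixes of good paths are good. By (c), Markov's inequality and the Markov property,
$$\Pr\nolimits_v\big((Y_0,\dots,Y_m)\text{ is not good}\big)\le(m+1)\eta. \tag{9}$$

For good paths $n_\omega=c(\omega)$, by induction on the length. Let a good path consist of $\omega$ followed by the edge $(u,u')$. The time $t=F_\omega(s_0(v))$ lies in cell $i=2n_\omega$ of $u$, so $s_{i-1}(u)<t<s_{i+1}(u)$. Monotonicity of $F_u$, and (8) for the edge, give
$$\big|\kappa_{u'}(F_u(t))-i-2c(u,u')\big|\le1 .$$
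The index $\kappa_{u'}(F_u(t))$ is even, by (8) for the whole path. It therefore equals $i+2c(u,u')$.

**Step 5: Averaging the cells.** Define
$$\bar s(v)=\frac1K\sum_{k=0}^{K-1}s_k(v),\qquad \bar b_i(v)=\frac1K\sum_{k=0}^{K-1}b_{k+i}(v),\qquad \Lambda=\frac{b_K(1)-t_*}{K}\in(0,\lambda].$$
All cells with index of absolute value at most $2K$ lie in $J'$.

By (9) and the hitting-time bound, some good path leads from agent $1$ to any given $u$. Applying (8) to it with $k=K$ gives $|b_K(u)-b_K(1)|\le2\lambda L$. For $|i|\le L+1$, it follows that
$$\bar b_{i+1}(u)-\bar b_i(u)=\frac{b_{K+i}(u)-b_i(u)}K$$
is within $5\lambda L/K$ of $\Lambda$. By the choice of $K$,
$$|\bar b_i(u)-\bar b_0(u)-i\Lambda|\le1\qquad(|i|\le L+1). \tag{10}$$

Our timetable has the labels $c$ and
$$\Pi=4\Lambda,\qquad p_v=2\bar s(v),\qquad I_v=\big[2\bar b_0(v)-2,\ 2\bar b_0(v)+2\Lambda+2-2jT\big].$$

Let $\omega$ lead from $v$ to $u$ in $n\le2\lceil\Pi\rceil\le48HT$ steps. Call it *safe* if appending $jr+1$ self-loops gives a good path; the extended path has at most $m$ steps. These self-loops take at least $jT$ rounds. For a safe path, (8) therefore gives
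$$b_{k+2c(\omega)}(u)\le F_\omega(s_k(v))\le b_{k+2c(\omega)+1}(u)-jT,\qquad 0\le k<K .$$
Average over $k$, use (1) and (10), and multiply by two. The result is that $[p_v+2n,p_v+2Tn]$ meets $I_u+\Pi c(\omega)$. Thus safe paths satisfy (3) with window $2T+1$.

By (9), a random path of a given length is unsafe with probability at most $(m+1)\eta\,\theta^{-jr-1}<1$. In particular, paths of length zero are safe, so $p_v\in I_v$.

The length of $I_v$ is $\Pi/2+4-2jT$. It is at most $\Pi/2-3(2T+1)$ because $j\ge7$. It is also nonnegative, which gives $\Pi\ge2jT$. A union bound over at most $m^2$ segments bounds the failure probability by $\eta'$. ∎

### D. Convergence Time of Block-SONATA

Consider the problem
$$\min_{x\in\mathcal K}\ f(x)+\sum_{\ell=1}^Bg_\ell(x_\ell),\qquad f=\sum_{i=1}^Nf_i,\qquad \mathcal K=\mathcal K_1\times\dots\times\mathcal K_B .$$
Block-SONATA [1] starts from $x_i^0\in\mathcal K$, $\phi^0_{i\ell}=1$ and $y_i^0=\nabla f_i(x_i^0)$. For $\ell=\ell_i^t$, agent $i$ computes
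$$\tilde x_i^t=\arg\min_{u\in\mathcal K_\ell}\ \tilde f_{i\ell}(u;x_i^t)+\big(Ny^t_{i\ell}-\nabla_\ell f_i(x_i^t)\big)^\top u+g_\ell(u).$$
It sets $d^t_{i\ell}=\tilde x_i^t-x^t_{i\ell}$ for this block, and $d^t_{i\ell}=0$ for the others. Let $a^t_{ij\ell}$ be the entries of the matrix $A^t$ of block $\ell$. The updates are
$$\phi^{t+1}_{i\ell}=\sum_ja^t_{ij\ell}\phi^t_{j\ell},\qquad \phi^{t+1}_{i\ell}x^{t+1}_{i\ell}=\sum_ja^t_{ij\ell}\phi^t_{j\ell}(x^t_{j\ell}+\gamma^td^t_{j\ell}),$$
$$\phi^{t+1}_{i\ell}y^{t+1}_{i\ell}=\sum_ja^t_{ij\ell}\phi^t_{j\ell}y^t_{j\ell}+\nabla_\ell f_i(x_i^{t+1})-\nabla_\ell f_i(x_i^t).$$

**Assumption III.4 (On the problem and the surrogates).** For some $\Gamma\ge2$:

1. $\mathcal K$ is compact and convex, with diameter at most $\Gamma$.
2. On $\mathcal K$, each $\nabla f_i$ is bounded by $\Gamma$ and $\Gamma$-Lipschitz. Each $g_\ell$ is convex and $\Gamma$-Lipschitz.
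3. Each $\tilde f_{i\ell}(\cdot;x)$ is differentiable and $1/\Gamma$-strongly convex, with $\nabla\tilde f_{i\ell}(x_\ell;x)=\nabla_\ell f_i(x)$. The map $\nabla\tilde f_{i\ell}(u;\cdot)$ is $\Gamma$-Lipschitz.

Let $z_\ell^t=\frac1N\sum_i\phi^t_{i\ell}x^t_{i\ell}$, and let $\operatorname{prox}$ be the proximal map of $\sum_\ell g_\ell$ restricted to $\mathcal K$. Stationarity and disagreement are measured by
$$J^t=\|z^t-\operatorname{prox}(z^t-\nabla f(z^t))\|,\qquad D^t=\max_i\|x_i^t-z^t\| .$$

**Theorem III.5.** *(i) Under Assumptions II.1, II.2 and III.4, for every $K\ge1$ the step-size $\gamma^t=K^{-1/2}$ gives*
$$\frac1K\sum_{t<K}(J^t+D^t)\le\big(NBT\Gamma\tau_{T,r}/\theta\big)^C K^{-1/4}.$$

*(ii) Let $B\ge2$ and $T\ge3$. There are an essentially cyclic rule with window $BT$ and an instance for which $D^t\ge1/(2N)$ for all $t<\tau_T$, whatever the step-sizes and surrogates.*

*Proof.* (i) Write $\gamma=K^{-1/2}$ and $\tau=\tau_{T,r}$. Let $\lesssim$ hide a fixed power of $NBT\Gamma\tau/\theta$. All iterates stay in $\mathcal K$, so $\|d^t_{i\ell}\|\le\Gamma$ and $\|z^{t+1}-z^t\|\lesssim\gamma$.

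*Agreement.* From time $s$ to time $t$, each block of $x$ is propagated by the row-stochastic matrix with entries $A^{t:s}_{ij}\phi_j^s/\phi_i^t$. By (2), each row is within $\ell_1$-distance
$$\min\{2,\ 2N\theta^{-NT}2^{-\lfloor(t-s)/\tau\rfloor}\}$$
of $\phi^s/N$. These numbers sum over $t\ge s$ to $O(\tau NT\log(2/\theta))$. Unrolling the recursion gives
$$\sum_{t\le K}D^t\lesssim1+\gamma K\lesssim\sqrt K .$$

*Tracking.* Let $e^t_{i\ell}=Ny^t_{i\ell}-\nabla_\ell f(z^t)$. The gradient increments at round $t$ have norm $\lesssim D^t+D^{t+1}+\gamma$. Unrolling the recursion for $\phi y$ and using (2) gives
$$\sum_{t\le K}\sum_{i,\ell}\phi^t_{i\ell}\|e^t_{i\ell}\|\lesssim\sqrt K .$$
The factor $\phi^t_{i\ell}$ means that no division by a small weight occurs.

*Descent.* For $\ell=\ell_i^t$, optimality of $\tilde x_i^t$ and strong convexity give
$$N(y^t_{i\ell})^\top d^t_{i\ell}+g_\ell(\tilde x_i^t)-g_\ell(x^t_{i\ell})\le-\|d^t_{i\ell}\|^2/\Gamma .$$
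Put $V^t=f(z^t)+\frac1N\sum_{i,\ell}\phi^t_{i\ell}g_\ell(x^t_{i\ell})$. Smoothness of $f$, convexity of $g_\ell$ and column stochasticity yield
$$V^{t+1}\le V^t-\frac{\gamma}{N}\sum_{i,\ell}\phi^t_{i\ell}\Big(\frac{\|d^t_{i\ell}\|^2}{\Gamma}-\Gamma\|e^t_{i\ell}\|\Big)+\frac{N\Gamma}2\|z^{t+1}-z^t\|^2 .$$
Since $V^0-V^K\lesssim1$, we get $\sum_{t<K}\sum_{i,\ell}\phi^t_{i\ell}\|d^t_{i\ell}\|^2\lesssim\sqrt K$. By Cauchy–Schwarz, the same sum without the square is $\lesssim K^{3/4}$.

*Stationarity.* Let $J_\ell^t$ be the norm of block $\ell$ of the residual defining $J^t$. For $\ell=\ell_i^t$, apply Assumption III.4(3) at $x_i^t$ with block $\ell$ replaced by $\tilde x_i^t$. This gives
$$\|\nabla\tilde f_{i\ell}(\tilde x_i^t;x_i^t)-\nabla_\ell f_i(x_i^t)\|\le2\Gamma\|d^t_{i\ell}\| .$$
The optimality condition for $\tilde x_i^t$ and nonexpansiveness of the proximal map then give
$$J_\ell^t\lesssim D^t+\|d^t_{i\ell}\|+\|e^t_{i\ell}\| .$$
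Multiply by $\phi^t_{i\ell}$ and sum over all selections of block $\ell$. An agent's weight does not decrease until it selects that block. The selected weights in any $T$ consecutive rounds therefore sum to at least $N$. Also $|J_\ell^{t+1}-J_\ell^t|\lesssim\gamma$ and $J_\ell^t\le\Gamma$. Hence $\sum_{t<K}J_\ell^t\lesssim K^{3/4}$, which proves (i).

(ii) Take a schedule for which two columns of $A^{\tau_T-1:0}$ are more than $1/2$ apart. Run it for block $1$ on the rounds divisible by $B$, selecting block $2$ when it is idle. On rounds congruent to $\ell-1$ modulo $B$, with $\ell\ge2$, select block $\ell$.

Let $f_i=g_\ell=0$ and $\mathcal K=[0,1]^B$. Then $d^t_{i\ell}=0$, and the algorithm reduces to push-sum. One of the two columns, say column $v$, stays at total variation distance at least $1/4$ from $\phi^t/N$ for all $t<\tau_T$. Initialize block $1$ to the indicator of $v$. Then $\sum_i\phi^t_{i1}|x^t_{i1}-1/N|\ge1/2$, and the weights sum to $N$. ∎

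## IV. Application to Grids, Bidirectional Networks and Rings

### A. Networks Generated by Short Cycles

Let $w(\mathcal G)$ be the least $w$ such that the directed cycles of length at most $w$ linearly span all directed cycles, viewed as real vectors indexed by edges. Always $2\le w\le N$.

**Theorem IV.1.** *Under Assumption II.1,* $\ \tau_{T,r}\le(HT)^C\,\theta^{-5r\,w(\mathcal G)}$.

*Proof.* Apply Proposition III.3 with $j=4w$. It suffices to show that every $(2T+1)$-timetable with $\Pi\ge8wT$ has failure probability at least $\theta^w$.

Suppose first that $c$ sums to zero on every directed cycle. Then $c(v,u)=\chi_u-\chi_v$ for some function $\chi$. Start at an agent maximizing $p_v+\Pi\chi_v$. No path of $\lceil\Pi\rceil$ steps from this agent satisfies (3), so the failure probability is one.

Otherwise, some directed cycle $\omega$ of length at most $w$, based at an agent $v$, has $c(\omega)\ne0$. Every point of $I_v+\Pi c(\omega)$ is at distance at least $\Pi/2>2Tw$ from $p_v$. Thus $\omega$ is not on time, and the walk from $v$ follows it with probability at least $\theta^w$. ∎

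With bidirectional links, $w=2$ on trees, $w\le3$ on chordal graphs, and $w\le4$ on rectangular grids of any dimension.

One-way links are covered too. Suppose that every link lies on a directed cycle of length at most $a$, and that the underlying undirected cycle space is generated by cycles of length at most $b\ge2$. Then $w\le ab$: in each generating cycle, replace every backward link by the rest of its short directed cycle.

On all these networks, the consensus time and the complexity of Block-SONATA are polynomial whenever $H$ is polynomial and $r$, $\theta$, $a$, $b$ are fixed. The weights may carry an arbitrarily strong circulation. The window $T$, and hence the number of blocks, enters only polynomially.

### B. Bidirectional Networks

When long cycles cannot be avoided, one can limit the circulation instead. The *sector constant* $Q$ is the least number such that
$$|\operatorname{Im}\langle\zeta,(I-P)\zeta\rangle_\nu|\le Q\operatorname{Re}\langle\zeta,(I-P)\zeta\rangle_\nu\qquad\text{for all }\zeta\in\mathbb C^N .$$
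It vanishes exactly when $P$ is reversible.

**Theorem IV.2.** *Under Assumption II.1, if every link is bidirectional, then*
$$\tau_{T,r}\le(HT)^C\,\theta^{-7r-40(Q+1)} .$$

*Proof.* By Proposition III.3 with $j=7$, it suffices to show $\varepsilon\ge\theta^{40(Q+1)}$ for the failure probability $\varepsilon$ of any $(2T+1)$-timetable with $\Pi\ge14T$. We may assume $\varepsilon<\theta^5$. Since $\theta\le1/2$, the number $M=\frac13\ln(1/\varepsilon)$ exceeds one.

All paths of at most two steps are on time, since each has probability greater than $\varepsilon$. As in the preceding proof, this forces $c(v,u)=-c(u,v)$.

Put $\delta(v,u)=c(v,u)+(p_u-p_v)/\Pi$. By (3), an on-time path of $n$ steps has $\sum\delta\ge2n/\Pi-1/2$. In particular, $\delta\ge-1/2$ on every edge.

Let $\Delta$ be the sum of $\delta$ over the first $m=\lceil\Pi\rceil$ steps. From any start, $\Pr(\Delta<3/2)\le\varepsilon$. Stop the walk each time the sum has fallen by more than $1/2$ since the previous stop. Each fall is at most one, and occurs within $m$ steps with conditional probability at most $\varepsilon$. Thus $\Pr(\Delta<-i)\le\varepsilon^i$ for integers $i\ge1$. Since $\varepsilon=e^{-3M}$,
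$$\mathbb E_ve^{-M\Delta}\le e^{-3M/2}+\varepsilon e^M+\sum_{i\ge1}\varepsilon^ie^{M(i+1)}<1 .$$

The matrix with entries $P_{vu}e^{-M\delta(v,u)}$ therefore has spectral radius below one. Write its Perron vector as $e^{-M\chi}$, and set $\delta'(v,u)=\delta(v,u)+\chi_u-\chi_v$. Then
$$\sum_uP_{vu}e^{-M\delta'(v,u)}<1\qquad\text{for every }v .$$
So $\delta'$ is not identically zero. By antisymmetry, $|M\delta'|\le\ln(1/\theta)$.

Let $\mathbb E$ now average over edges with weights $\nu_vP_{vu}$. The inequality $e^{-y}-1+y\ge y^2/(2+|y|)$ gives
$$\mathbb E\delta'\ge\frac{M\,\mathbb E\delta'^2}{2+\ln(1/\theta)} .$$
Test the sector inequality with $\zeta_v=\exp(2\pi\mathrm i(p_v/\Pi+\chi_v))$. Because the labels $c$ are integers, $\overline{\zeta_v}\zeta_u=e^{2\pi\mathrm i\delta'(v,u)}$. Hence
$$2\pi\mathbb E\delta'-2\pi^2\mathbb E\delta'^2\le\mathbb E\sin2\pi\delta'\le Q\,\mathbb E(1-\cos2\pi\delta')\le2\pi^2Q\,\mathbb E\delta'^2 .$$
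It follows that $M\le\pi(2+\ln(1/\theta))(Q+1)$, and so $\varepsilon\ge\theta^{40(Q+1)}$. ∎

### C. Rings

On a ring of $N\ge18$ agents, take the doubly stochastic weights
$$P_{vv}=\tfrac12,\qquad P_{v,v\pm1}=\tfrac{1\pm\beta}4,\qquad 0<\beta\le1 .$$
Here $w=N$. The matrix is circulant, and its eigenvalues give $Q=\beta\cot(\pi/N)\le\beta N/\pi$. If all agents broadcast together, the consensus time is $O(N^2)$.

**Proposition IV.3.** *For an absolute constant $c_0>0$:*

*(i) $\tau_5\ge c_0(\beta/N)^2e^{\beta N/24}\ge c_0(\beta/N)^2e^{Q/8}$;*

*(ii) on the directed ring ($\beta=1$), $\tau_T\ge c_0(TN)^{-2}e^{(T-1)N/64}$ for all $T\ge9$.*

*Proof.* Set $c(N,1)=1$, set $c(1,N)=-1$ if that edge exists, and let all other labels vanish. Let $S_n$ be the net number of forward moves in a segment of $n$ steps.

(i) Take $\Pi=6N/\beta$, $p_v=6v/\beta$ and $I_v=[p_v-\Pi/8,p_v+\Pi/8]$. A segment is on time if
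$$|S_n-\beta n/2|\le\beta n/6+N/8 .$$
By Hoeffding's inequality, this fails with probability at most
$$2\exp\Big(-\frac{(\beta n/6+N/8)^2}{2n}\Big)\le2e^{-\beta N/24}.$$

(ii) Take $\Pi=(T-1)N$, $p_v=(T-1)v$ and $I_v=[p_v,p_v+\Pi/4]$. A segment fails only if $2n>(T-1)(S_n+N/4)$. This requires $n>(T-1)N/8$ and $S_n<n/4$. Its probability is at most $e^{-n/8}\le e^{-(T-1)N/64}$.

In both cases, sum over the $O(\Pi^2)$ segments and apply Theorem III.2(i). ∎

Part (ii) shows that the exponent $rw$ in Theorem IV.1 has the right order in the worst case. Part (i), with $\beta\le1/2$, does the same for the exponent $Q$ in Theorem IV.2. For bidirectional networks with fixed $r$ and $\theta$ and polynomial $H$, the condition $Q=O(\log N)$ thus guarantees polynomial time, and no faster growth of $Q$ does. By Theorem III.5(ii), Block-SONATA can need $e^{\Omega(N)}$ rounds to reach agreement on the directed ring, already with two blocks and window $10$.

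## V. Conclusions

Uncoordinated block selection causes superpolynomial delay exactly when the weights can carry two separate packets of mass around the network on a periodic timetable. Short generating cycles rule this out, as does a small sector constant on bidirectional links. Under either condition, and for networks of polynomial imbalance, Block-SONATA has polynomial complexity for every essentially cyclic rule with bounded repetition.

We have not optimized the degree $C$ or the exponent $1/4$ in Theorem III.5. That theorem assumes a compact feasible set, and its lower bound concerns disagreement rather than stationarity. Closing the gap between the windows $T$ and $2T+1$, and determining the complexity of computing $\varepsilon_T$, remain open.
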